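\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{{\bf E}}
\def\PP{{\bf P}}
\def\K{\mathcal K}
\def\C{\mathcal C}
\def\x{{\mathbf x}}
\def\z{{\mathbf z}}
\def\gap{\operatorname{gap}}
\def\ran{\operatorname{range}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Testing replicated processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many times must an experiment be repeated before a significant result can be obtained, if each repetition yields a long time series about which nothing is known except that it is stationary ergodic? One repetition is known to be insufficient both for testing homogeneity and for testing independence. We answer the question exactly for both problems. With $r$ independent samples from each of two processes, a consistent test of homogeneity of level $\alpha$ exists if and only if $\alpha\ge 1/(2^{2r-1}-1)$. Thus triplicates allow the level $1/31$, whereas consistent permutation tests stop at $1/10$. The threshold is also found for any number of groups of any sizes. With $r$ independent copies of a multivariate process, a consistent test of mutual independence of its components exists if and only if $\alpha\ge 2^{1-r}$. The tests are simple, are based on the distributional distance, and hold their level for every sample length. The lower bounds apply even to tests whose level is only asymptotic, and is only required for $B$-processes.
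\end{abstract}

\section{Introduction}
An experiment is run a few times, and each run produces a long recording. One wants to know whether the runs made under two conditions differ in distribution, or whether several signals recorded together are dependent. Making a recording longer is usually cheap, while making another one is not. It is therefore natural to ask how far length can substitute for replication.

If a central limit theorem holds within each recording, then few replicates are needed \cite{IM}. In this work the recordings are only assumed to be stationary ergodic, and then length alone is not enough. With one sample from each of two processes there is no consistent test of homogeneity, even for $B$-processes \cite{Rdiscr}. With one sample of a pair of processes there is no consistent test of independence. This was shown for tests of a prescribed level in \cite{Rindep}, and for asymptotic tests in \cite{Yao,YZ}, answering a question from \cite[Section~5.7.3]{Rbook}.

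These results leave the following problem open. Call a test consistent if its power tends to 1 against every stationary ergodic alternative, when the samples grow in length and their number stays fixed. {\em For a given number of replicates, what is the smallest significance level of a consistent test?}

Our starting point is an idea from Ryabko's work on clustering \cite{Rclust}. Empirical distributional distances converge for all ergodic processes, but at no known speed, so one cannot tell whether such a distance is small. One can, however, compare these distances with each other, and this is enough to recover the clusters when their number is known. In a replicated experiment the alternative hypothesis says what the clusters are. We can thus cluster the samples without looking at their labels, and reject the null hypothesis if the labels are recovered. The level of the resulting test depends on the clustering method. We show that one method, repeated splitting by random cuts of the distributional distance, gives the lowest level that any consistent test can have.

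The results are as follows. For two groups of $r$ and $s$ samples the smallest level is
\begin{equation}\label{eq:rs}
 \alpha^*_{r,s}=\sup_{0<p<1}\frac{p^rq^s+p^sq^r}{1-p^{r+s}-q^{r+s}},
\end{equation}
where, here and below, $q:=1-p$. The statistic that achieves it is a weighted sum of the gaps between the frequencies observed in the two groups, divided by the corresponding sum of ranges. This is a special case of Theorem~\ref{th:hom}, in which the alternative is an arbitrary family of target clusterings. For mutual independence of $K$ series, observed in $r$ replicates, the smallest level is $2^{1-r}$ whatever $K$ is (Theorem~\ref{th:ind}). At the level $0.05$, in each of the two problems six recordings in total are necessary and sufficient. As a by-product we find the limit of the worst-case tail of Student's two-sample statistic over all distributions.

The standard distribution-free tool for replicated data is the permutation test \cite{LR}. For homogeneity it cannot be consistent below the level $1/\binom{r+s}{r}$, or twice this if $r=s$. The level~\eqref{eq:rs} is strictly smaller whenever $r,s\ge2$. That independent replicates permit smaller $p$-values than merely exchangeable ones is known. The work closest to ours is that of Yuan and Shou \cite{YSpm}, whose tests for dependence between replicated time series can report $p$-values as small as $r^{-r}$, instead of $1/r!$. Vovk \cite{Vovk} gains a factor of about $e$ over the smallest conformal $p$-value. These works show that small $p$-values can be reported for some data. They do not address the level at which every alternative is eventually detected, and our lower bounds show that neither of these gains is compatible with consistency for all ergodic processes. For a single pair of series, tests based on time shifts \cite{Harris,YSshift} hold their level under stationarity, and can be made consistent if the two processes have no common non-trivial eigenvalue \cite{YZ}. To our knowledge, no independence test consistent against all ergodic alternatives was known for any finite number of replicates.

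Several tools are borrowed. The representation of an $\ell_1$ distance by cuts is classical \cite{DL}, recursive random cuts appear in the Mondrian process \cite{RT}, and ratios of a gap to a range go back to Dixon \cite{Dixon}. The ratio in~\eqref{eq:rs}, along with the recursion behind it, occurs in the work of Czabarka, Sz\'ekely and Wagner on the inducibility of binary trees \cite{CSW}, and we use their evaluation of its maximum. The lower bounds use Baire's theorem, as do \cite{DP,YZ}, and small perturbations of stationary codings, in the spirit of \cite{OW,GH}. Hidden phases are used against independence tests in \cite{Rindep}, and phases of period two in \cite{Yao}.

\section{Preliminaries}
The alphabet $A$ is either a finite set containing $\{0,1\}$ or a Euclidean space, in which we fix two points called $0$ and $1$. A process is a probability distribution on $A^\infty$. For a Borel set $B\subset A^m$ write $\rho(B):=\rho((X_1,\dots,X_m)\in B)$. For a sample $\x\in A^n$ let $\nu(\x,B)$ be the fraction of its $n-m+1$ blocks of length $m$ that belong to $B$, or $0$ if $n<m$. If $\x$ is generated by a stationary ergodic process $\rho$, then $\nu(\x,B)\to\rho(B)$ a.s.\ as $n\to\infty$. Convergence of finite-valued processes always means convergence of the probabilities of all words.

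Fix a sequence of sets $B_l\subset A^{m_l}$ whose probabilities determine the process, such as all words, or all boxes with rational corners. Put $w_l:=2^{-l}$.

\begin{definition}[distributional distance, cuts]
The distributional distance \cite{Gray,Rclust} is
$d(\rho,\rho'):=\sum_{l\ge1}w_l|\rho(B_l)-\rho'(B_l)|$.
A cut is a pair $c=(B_l,y)$ with $y\in[0,1]$. It assigns a bit to each sample and to each process:
$$
 c(\x):=\mathbb I\{\nu(\x,B_l)>y\},\qquad c(\rho):=\mathbb I\{\rho(B_l)>y\}.
$$
A random cut is obtained by choosing $l$ with probability $w_l$ and, independently, $y$ uniformly.
\end{definition}

\begin{lemma}[cuts are consistent]\label{l:cut}
A random cut separates $\rho$ from $\rho'$ with probability $d(\rho,\rho')$. If $\x$ is generated by a stationary ergodic $\rho$, then a.s., for almost every cut $c$, we have $c(\x)=c(\rho)$ for all large enough $n$.
\end{lemma}
\begin{proof}
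For each $l$, the separating values of $y$ form an interval of length $|\rho(B_l)-\rho'(B_l)|$. With probability 1 the frequencies of all $B_l$ converge, and then the second statement holds for every cut with $y\ne\rho(B_l)$.
\end{proof}

The rest of this section is only needed for the lower bounds. Let $\Omega:=\{-1,1\}^{\Z}$, with the fair coin-tossing measure $\PP$ and the left shift $T$. A {\em code} is a measurable map $f:\Omega\to\{0,1\}$, defined up to null sets. Denote by $\rho_f$ the distribution of $(f(T^t\omega))_{t\ge1}$. It is a $B$-process, that is, a stationary coding of an i.i.d.\ process; in particular, it is stationary ergodic.

The set $\K$ of codes is a complete metric space with the distance $\PP(f\ne g)$. The probability of a word of length $n$ under $\rho_f$ is an $n$-Lipschitz function of $f$. Since $\PP$ has no atoms, the mean $\E f$ takes infinitely many values on every ball in $\K$. All balls below are open and non-empty.

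\begin{lemma}[local uniformity]\label{l:baire}
Let $F_n$ be continuous functions on a non-empty open subset $O$ of a complete metric space, with $\liminf_nF_n\ge b$ at every point. Then for every $\epsilon>0$ there are $n_0$ and a non-empty open $O'\subset O$ such that $F_n\ge b-\epsilon$ on $O'$ for all $n\ge n_0$.
\end{lemma}
\begin{proof}
The sets $\bigcap_{n\ge m}\{F_n\ge b-\epsilon\}$, $m\ge1$, are closed in $O$ and cover it. By Baire's theorem one of them has non-empty interior.
\end{proof}

The next lemma says that a ball of codes, however small, contains imitations of non-ergodic and of periodic behaviour.

\begin{lemma}[switching]\label{l:sw}
Let $W$ be a ball in $\K$ and let $f_1,\dots,f_m\in W$. Each of the following processes is a limit of processes $\rho_h$ with $h\in W$:
\begin{itemize}
\item[(a)] any mixture $\sum_ip_i\rho_{f_i}$;
\item[(b)] the process $(f_{J_t}(T^t\omega))_{t\ge1}$, where $J$ is independent of $\omega$ and equals $1212\dots$ or $2121\dots$ with probability $1/2$ each.
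\end{itemize}
\end{lemma}
\begin{proof}
The process in (a) also has the form $(f_{J_t}(T^t\omega))_t$, with $J$ constant in time and equal to $i$ with probability $p_i$. We first find maps $s_L:\Omega\to\{1,\dots,m\}$ such that $(s_L(T^t\omega))_t$ converges in distribution to $J$ as $L\to\infty$.

For (a), split $\R$ into intervals of standard normal probabilities $p_1,\dots,p_m$. Let $s_L$ be the index of the interval that contains $Z_L:=L^{-1/2}(\omega_1+\dots+\omega_L)$. Since $|Z_L\circ T-Z_L|\le2L^{-1/2}$, the central limit theorem gives both $\PP(s_L=i)\to p_i$ and $\PP(s_L\circ T\ne s_L)\to0$.

For (b), let $R_L$ be the least $i\ge0$ with $\omega_{-i-L+1}=\dots=\omega_{-i}=1$, and put $s_L:=1+(R_L\bmod2)$. We have $R_L\circ T=R_L+1$ unless $R_L\circ T=0$, so that $\PP(s_L\circ T=s_L)\le2^{-L}$. By stationarity the words $12$ and $21$ are equally likely, and the convergence follows.

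Now let $g$ be the centre of $W$ and $\delta$ its radius, and define
$$
 h_{L,M}(\omega):=f_{s_L(T^M\omega)}(\omega).
$$
The shift $T$ is mixing: for finite-valued $\xi,\zeta$, the variables $\xi\circ T^M$ and $\zeta$ become independent as $M\to\infty$. Hence
$$
 \lim_{M\to\infty}\PP(h_{L,M}\ne g)=\sum_i\PP(s_L=i)\,\PP(f_i\ne g)<\delta,
$$
so $h_{L,M}\in W$ for large $M$. For the same reason, $\rho_{h_{L,M}}$ converges as $M\to\infty$ to the distribution of $(f_{s_L(T^t\omega')}(T^t\omega))_t$, where $\omega'$ is an independent copy of $\omega$. It remains to let $L\to\infty$ and pass to a diagonal sequence.
\end{proof}

\section{Main results}
The data consist of a fixed number of independent samples, each of length $n$. A {\em test} is a sequence of measurable functions $\phi_n$ of the data with values in $[0,1]$, interpreted as the probability of rejecting the null hypothesis $H_0$.

\begin{definition}[level, consistency]
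A test has level $\alpha$ if $\E\phi_n\le\alpha$ for every $n$ and every distribution in $H_0$. It is consistent if $\E\phi_n\to1$ for every distribution in the alternative $H_1$.
\end{definition}

\subsection{Homogeneity}
We are given independent samples $\x_1,\dots,\x_N$. As in \cite{Rclust}, the {\em target clustering} is the partition of $\{1,\dots,N\}$ according to the process that generated the sample. Fix a non-empty family $\Pi$ of partitions of $\{1,\dots,N\}$, each with at least two blocks. The hypotheses are:
\begin{itemize}
\item[$H_0$:] all the samples have the same distribution, which may be arbitrary;
\item[$H_1$:] all the processes are stationary ergodic, and the target clustering belongs to $\Pi$.
\end{itemize}
For comparing two groups, $\Pi$ consists of one partition. For testing whether $k$ groups all have the same distribution, $\Pi$ consists of the partition into the groups and all its coarsenings with at least two blocks.

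Given $N$ binary words of the same (finite or infinite) length, let $\pi_j$ be the partition of $\{1,\dots,N\}$ according to their first $j$ letters. Say that the words {\em reveal} $\Pi$ if $\pi_j\in\Pi$ for some $j$.

\begin{definition}[$\alpha^*$ and $S$]
Let $\alpha^*(\Pi)$ be the supremum, over all $D\ge1$ and all distributions $P$ on $\{0,1\}^D$, of the probability that $N$ words drawn independently from $P$ reveal $\Pi$.

For fixed samples, let $S=S(\x_1,\dots,\x_N)$ be the probability that the $N$ words $c_1(\x_i)c_2(\x_i)\dots$ reveal $\Pi$, where $c_1,c_2,\dots$ are independent random cuts.
\end{definition}

In words, we keep splitting the set of samples by random cuts, and $S$ is the chance that at some step we see a clustering allowed by the alternative. The test rejects when this chance is large.

\begin{algorithm}
\caption{Homogeneity test}\label{alg:1}
\begin{algorithmic}
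\STATE INPUT: samples $\x_1,\dots,\x_N$, the family $\Pi$, a level $\alpha\ge\alpha^*(\Pi)$.
\STATE Calculate $S:=S(\x_1,\dots,\x_N)$.
\IF{$\alpha>\alpha^*(\Pi)$}
\STATE Reject if $S\ge\alpha^*(\Pi)/\alpha$.
\ELSE
\STATE Reject with probability $S$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Call $\Pi$ {\em closed under merging} if it contains every coarsening, with at least two blocks, of each of its members. Both examples above have this property, and it makes $S$ and $\alpha^*$ explicit.

\begin{proposition}[calculating $S$ and $\alpha^*$]\label{p:calc}
Let $\Pi$ be closed under merging, and let $\C$ be the family of all blocks of its two-block members. Put $\nu_{il}:=\nu(\x_i,B_l)$ and
$$
 \gap_l:=\sum_{C\in\C}\Big(\min_{i\in C}\nu_{il}-\max_{i\notin C}\nu_{il}\Big)^+,\qquad
 \ran_l:=\max_i\nu_{il}-\min_i\nu_{il}.
$$
Then, with $0/0:=0$,
\begin{equation}\label{eq:calc}
 S=\frac{\sum_lw_l\gap_l}{\sum_lw_l\ran_l},\qquad
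 \alpha^*(\Pi)=\sup_{0<p<1}\frac{\sum_{C\in\C}p^{|C|}q^{N-|C|}}{1-p^N-q^N}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\tau$ be the first position at which the $N$ words do not all agree. The partition $\pi_\tau$ has two blocks and is a coarsening of all the later ones. Hence the words reveal $\Pi$ if and only if $\tau$ exists and the set of words with $1$ in position $\tau$ belongs to $\C$.

A random cut is non-constant on the samples with probability $\sum_lw_l\ran_l$. The set of samples to which it assigns $1$ belongs to $\C$ with probability $\sum_lw_l\gap_l$. Since the cuts are i.i.d., the first non-constant one is distributed as a random cut conditioned on being non-constant. This gives the formula for $S$.

Denote by $G(p)$ the numerator in the second formula, and by $a$ the supremum, so that $G(p)\le a(1-p^N-q^N)$ on $[0,1]$. Let the words be drawn from $P$ on $\{0,1\}^D$. For a prefix $u$ of length less than $D$ and of probability $P(u)>0$, put $p_u:=P(u1)/P(u)$ and $q_u:=1-p_u$. The probability that $u$ is the longest common prefix of the $N$ words is $P(u)^N(1-p_u^N-q_u^N)$, and these events are disjoint. Therefore the probability of revealing $\Pi$ is
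$$
 \sum_uP(u)^NG(p_u)\le a\sum_uP(u)^N(1-p_u^N-q_u^N)\le a.
$$
If the letters are i.i.d.\ Bernoulli$(p)$, the left-hand side equals $G(p)\sum_{j=0}^{D-1}(p^N+q^N)^j$, which tends to $G(p)/(1-p^N-q^N)$ as $D\to\infty$.
\end{proof}

For two groups, $\gap_l$ is just the distance between the two intervals spanned by the frequencies of $B_l$ in each group, and $\alpha^*$ is given by~\eqref{eq:rs}.

\begin{theorem}[the smallest level for homogeneity]\label{th:hom}
For every family $\Pi$, a consistent test of level $\alpha$ exists if and only if $\alpha\ge\alpha^*(\Pi)$, and Algorithm~\ref{alg:1} is such a test. More precisely:
\begin{itemize}
\item[(i)] Under $H_0$, $\E S\le\alpha^*(\Pi)$ for every $n$.
\item[(ii)] Under $H_1$, $S\to1$ a.s.
\item[(iii)] Suppose that, on samples generated by binary $B$-processes, a test satisfies $\limsup_n\E\phi_n\le\alpha$ under $H_0$ and $\liminf_n\E\phi_n\ge\beta$ under $H_1$. Then $\alpha\ge\beta\,\alpha^*(\Pi)$.
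\end{itemize}
\end{theorem}
Note that (iii) assumes no uniformity over the processes, and that it bounds the power at every level below the threshold.

\begin{proof}
The claims about Algorithm~\ref{alg:1} follow from (i), (ii) and Markov's inequality. Necessity is (iii) with $\beta=1$.

(i) Fix the cuts. The words $c_1(\x_i)\dots c_D(\x_i)$, $i=1,\dots,N$, are then i.i.d., so they reveal $\Pi$ with probability at most $\alpha^*(\Pi)$. Let $D\to\infty$ and integrate over the cuts.

(ii) Let $I\in\Pi$ be the target clustering and $\rho_1,\dots,\rho_k$ the distinct processes. Fix $j$. By Lemma~\ref{l:cut}, a.s.\ the following holds for almost all $c_1,\dots,c_j$: if every two of the processes are separated by one of these cuts, then $\pi_j=I$ for all large $n$. By Fatou's lemma, a.s.
$$
 \liminf_nS\ge1-\sum_{a<b}\big(1-d(\rho_a,\rho_b)\big)^j.
$$
The right-hand side tends to 1 as $j\to\infty$.

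(iii) The idea is to build a binary tree of nested balls of codes, such that the test reacts to differences between the branches at every depth. A mixture over the leaves then has to be treated as one process, while its samples often look as if they came from several.

Let $\Phi_n(\rho_1,\dots,\rho_N)$ be the value of $\E\phi_n$ on independent samples from the binary processes $\rho_1,\dots,\rho_N$. It is a polynomial in the probabilities of words of length $n$. We may assume $\beta>0$. Fix $\epsilon\in(0,\beta)$, $D\ge1$ and a distribution $P$ on $\{0,1\}^D$. By Lemma~\ref{l:baire}, applied to $-\Phi_n(\rho_f,\dots,\rho_f)$, there are a ball $W_\emptyset\subset\K$ and $n_0$ such that
\begin{equation}\label{eq:null}
 \Phi_n(\rho_f,\dots,\rho_f)\le\alpha+\epsilon\qquad\text{for all }f\in W_\emptyset,\ n\ge n_0.
\end{equation}

Let $1\le j\le D$, and suppose that balls $W_u$ have been chosen for all words $u$ of length $j-1$. Let $V_j$ be the set of tuples $v=(v_1,\dots,v_N)$ of words of length $j$ for which $\pi_j\in\Pi$. Consider the families of codes $(f_{ub})$, indexed by the words $ub$ of length $j$, $b\in\{0,1\}$, such that $f_{ub}\in W_u$ and all the $2^j$ means $\E f_{ub}$ are different. They form a non-empty open subset $O$ of $\K^{2^j}$.

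For a family in $O$ and $v\in V_j$, the processes $\rho_{f_{v_1}},\dots,\rho_{f_{v_N}}$ satisfy $H_1$. Thus Lemma~\ref{l:baire} applies on $O$ to the minimum of $\Phi_n(\rho_{f_{v_1}},\dots,\rho_{f_{v_N}})$ over $v\in V_j$ (taken to be 1 if $V_j$ is empty). The open set it provides contains a product of balls $W_{ub}\subset W_u$. So there is $n_j$ such that, for every family in this product,
\begin{equation}\label{eq:alt}
 \Phi_n(\rho_{f_{v_1}},\dots,\rho_{f_{v_N}})\ge\beta-\epsilon\qquad\text{for all }v\in V_j,\ n\ge n_j.
\end{equation}

Having constructed the balls down to depth $D$, fix $n\ge\max(n_0,\dots,n_D)$. Pick a code $g_e\in W_e$ for each $e\in\{0,1\}^D$. For every prefix $u$ with $P(u)>0$, including the empty one, define
$$
 \sigma_u:=\sum_{e\in\{0,1\}^D}P(e\mid u)\,\rho_{g_e}.
$$
Since the balls are nested, all the codes that have positive weight in $\sigma_u$ belong to $W_u$. By Lemma~\ref{l:sw}(a), $\sigma_u$ is a limit of processes $\rho_h$ with $h\in W_u$. Passing to the limit in~\eqref{eq:null} and~\eqref{eq:alt}, with $n$ fixed, we obtain
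$$
 \Phi_n(\sigma_\emptyset,\dots,\sigma_\emptyset)\le\alpha+\epsilon,\qquad
 \Phi_n(\sigma_{v_1},\dots,\sigma_{v_N})\ge\beta-\epsilon
$$
for all $j\le D$ and all $v\in V_j$ of positive probability.

Now draw words $e_1,\dots,e_N$ independently from $P$, and then independent samples from $\rho_{g_{e_1}},\dots,\rho_{g_{e_N}}$. The samples are i.i.d.\ with distribution $\sigma_\emptyset$, so the test rejects with probability at most $\alpha+\epsilon$. Splitting according to the first $j$ with $\pi_j\in\Pi$, we write the event that the words reveal $\Pi$ as a disjoint union of events ``the prefixes of length $j$ are $v_1,\dots,v_N$'', with $v\in V_j$. Conditionally on such an event the samples are independent with distributions $\sigma_{v_1},\dots,\sigma_{v_N}$. Hence
$$
 \alpha+\epsilon\ge(\beta-\epsilon)\,P^N(e_1,\dots,e_N\text{ reveal }\Pi).
$$
Since $\epsilon$, $D$ and $P$ were arbitrary, the statement follows.
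\end{proof}

\begin{corollary}[the number of replicates]\label{c:num}
For testing whether $k$ groups of sizes $r_1,\dots,r_k$, with $N=\sum_jr_j$, have the same distribution, the smallest level of a consistent test is
$$
 \sup_{0<p<1}\frac{\prod_{j=1}^k(p^{r_j}+q^{r_j})-p^N-q^N}{1-p^N-q^N}.
$$
For two groups, $\alpha^*_{r,s}\ge1/(2^{N-1}-1)$, with equality if $|r-s|\le1$. Thus $N$ samples can be allocated to two groups so that a consistent test of level $\alpha$ exists if and only if $N\ge1+\log_2(1+1/\alpha)$.
\end{corollary}
\begin{proof}
Here $\C$ consists of all non-empty proper unions of groups, which gives the formula. The inequality is obtained by taking $p=1/2$. By \cite[Lemma~4]{CSW}, the ratio in~\eqref{eq:rs} is maximal at $p=1/2$ when $s=r$ or $s=r+1$. (For $s=r$ its reciprocal is $\frac12\sum_{j=1}^{2r-1}\binom{2r}j(p/q)^{j-r}$, and it is enough to pair the terms $j$ and $2r-j$.)
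\end{proof}

\noindent{\bf Comparison with permutation tests.} A permutation test holds its level whenever the samples are exchangeable. Take $r$ samples from one ergodic process and $s$ from another, and shuffle them. With probability $\gamma:=1/\binom Nr$, or $\gamma:=2/\binom Nr$ if $r=s$, the result agrees with the groups. So a consistent permutation test has level at least $\gamma$. On the other hand, the denominator in~\eqref{eq:rs} is $\sum_{j=1}^{N-1}\binom Njp^jq^{N-j}$, and keeping only the terms with $j\in\{r,s\}$ shows that $\alpha^*_{r,s}\le\gamma$. If $r,s\ge2$ the inequality is strict, since some terms were dropped and the ratio vanishes as $p\to0$ or $p\to1$. If $r=1$, letting $p\to0$ gives equality. Some values are as follows.
\begin{center}
\begin{tabular}{l|cccccc}
$(r,s)$ & $(1,5)$ & $(2,2)$ & $(2,3)$ & $(3,3)$ & $(4,4)$ & $(5,5)$\\\hline
$\gamma$ & $1/6$ & $1/3$ & $1/10$ & $1/10$ & $1/35$ & $1/126$\\
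$\alpha^*_{r,s}$ & $1/6$ & $1/7$ & $1/15$ & $1/31$ & $1/127$ & $1/511$
\end{tabular}
\end{center}
For equal groups, $\gamma/\alpha^*_{r,r}\sim\sqrt{\pi r}$. The value $\alpha^*_{1,1}=1$ corresponds to the impossibility result of \cite{Rdiscr}.

\medskip
\noindent{\bf Other cuts.} The proof of (i) uses nothing about the distribution of the cuts. In particular, the sums in~\eqref{eq:calc} can be truncated at any $l_n$ without affecting the level. If $l_n\to\infty$, then under $H_1$ the two sums keep their common positive limit, so consistency is preserved as well. For two groups this takes $O(Nl_n)$ operations once the frequencies are counted. Cutting the real line instead gives a statement about ordinary observations.

\begin{proposition}[Student's statistic]\label{p:t}
Let two groups of $r$ and $s$ real observations, $r+s\ge3$, be i.i.d.\ with a distribution $F$, and let $\hat t$ be the pooled two-sample Student statistic (with $0/0:=0$). Then
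$$
 \lim_{y\to\infty}\ \sup_F\ \Pr(|\hat t|>y)=\alpha^*_{r,s}.
$$
For $r=s=3$ we have $\Pr(|\hat t|>11.5)\le0.05$ for every $F$.
\end{proposition}
\begin{proof}
Apply (i) and Proposition~\ref{p:calc} to cuts at a point chosen uniformly in $[-M,M]$, and let $M\to\infty$. This gives $\E(\gap/\ran)\le\alpha^*_{r,s}$, where the gap and the range are those of the observations themselves.

Let $\Delta$ be the absolute difference of the group means and $V$ the sum of squared residuals, so that $|\hat t|$ is a constant multiple of $\Delta/\sqrt V$. We have $\gap\ge\Delta-2\sqrt V$ and $\ran\le\Delta+2\sqrt V$. Thus $|\hat t|>y$ implies $\gap/\ran\ge1-O(1/y)$, and Markov's inequality gives the upper bound on the limit.

For the lower bound, let each observation be $\sum_{j\le D}\eta^jb_j$, where the word $b_1\dots b_D$ is drawn from $P$. If the words first reveal the two groups at step $j$, then $\Delta\ge\eta^j-O(\eta^{j+1})$ and $\sqrt V=O(\eta^{j+1})$. Hence $|\hat t|>y$ on this event once $\eta$ is small enough.

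Let $r=s=3$ and $\theta:=20/31$. Denote the ordered groups by $x_1\le x_2\le x_3$ and $x'_1\le x'_2\le x'_3$, the second having the larger mean. Since the residuals sum to zero in each group, the Cauchy--Schwarz inequality gives
$$
 (x'_1-x_3)-\theta(x'_3-x_1)\ge(1-\theta)\Delta-\sqrt{2V\big(1+\theta^2-(1-\theta)^2/3\big)}.
$$
Here $\hat t^{\,2}=6\Delta^2/V$, so the right-hand side is positive if $\hat t^{\,2}>12(1+\theta^2)/(1-\theta)^2-4=15848/121$, and in particular if $|\hat t|>11.5$. In this case $\gap/\ran>\theta$, which has probability at most $(1/31)/\theta=0.05$.
\end{proof}

\subsection{Independence}
Now each sample is a joint recording of $K\ge2$ series, that is, a sample over the alphabet $A^K$. We are given $r\ge1$ independent samples generated by the same process $\lambda$. The hypotheses are:
\begin{itemize}
\item[$H_0$:] the $K$ series are stationary and mutually independent;
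\item[$H_1$:] $\lambda$ is stationary ergodic, and the $K$ series are not mutually independent.
\end{itemize}
There is only one group of samples here, so we manufacture a second one. Let $\z_i$ consist of the first $n-1$ observations of the $i$th sample. For $a=1,\dots,K$, let $\z_i^a$ be the same as $\z_i$, except that the $a$th series is read at times $2,\dots,n$. Under $H_0$ these have the same distribution. We will see that under $H_1$, for some $a$, the original and the shifted samples form two different clusters.

{\bf Algorithm~2} compares these groups. Let $\gap^a_l$ and $\ran^a_l$ be as in Proposition~\ref{p:calc}, for the two groups $\z_1,\dots,\z_r$ and $\z^a_1,\dots,\z^a_r$, with the sets $B_l$ taken over the alphabet $A^K$. Calculate
$$
 S':=\frac{\sum_{a=1}^K\sum_lw_l\gap_l^a}{\sum_{a=1}^K\sum_lw_l\ran_l^a},
$$
and proceed as in Algorithm~\ref{alg:1}, with $S'$ in place of $S$ and $2^{1-r}$ in place of $\alpha^*(\Pi)$. The two groups are no longer independent of each other, which is why the threshold changes.

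\begin{theorem}[the smallest level for independence]\label{th:ind}
For every $K\ge2$, a consistent test of level $\alpha$ exists if and only if $\alpha\ge2^{1-r}$, and Algorithm~2 is such a test. More precisely:
\begin{itemize}
\item[(i)] Under $H_0$, $\E S'\le2^{1-r}$ for every $n$.
\item[(ii)] Under $H_1$, $S'\to1$ a.s.
\item[(iii)] Suppose that a test satisfies $\limsup_n\E\phi_n\le\alpha$ whenever the $K$ series are independent binary $B$-processes, and $\liminf_n\E\phi_n\ge\beta$ whenever they are binary and satisfy $H_1$. Then $\alpha\ge\beta\,2^{1-r}$.
\end{itemize}
\end{theorem}
Independent $B$-processes are jointly ergodic, so the threshold stays the same if joint ergodicity is added to $H_0$.

\begin{proof}
As before, it is enough to prove (i)--(iii).

(i) Draw i.i.d.\ pairs $(a_j,c_j)$, $j\ge1$, where $a_j$ is uniform on $\{1,\dots,K\}$ and $c_j$ is an independent random cut. Put $b_{ij}:=c_j(\z_i)$ and $b'_{ij}:=c_j(\z_i^{a_j})$. Let $\tau$ be the first $j$ for which these $2r$ bits are not all equal. Let $E$ be the event that $\tau<\infty$ and, for some $e\in\{0,1\}$, we have $b_{i\tau}=e$ and $b'_{i\tau}=1-e$ for all $i$. As in Proposition~\ref{p:calc}, $S'$ is the conditional probability of $E$ given the data.

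Condition on the pairs $(a_j,c_j)$ instead. Let $m_{j,e}$ be the probability that $j$ is the first index with $b_{1j}\ne b'_{1j}$, and that $b_{1j}=e$. These events are disjoint, so $\sum_{j,e}m_{j,e}\le1$. Under $H_0$ the samples $\z_1$ and $\z_1^{a_j}$ have the same distribution, and therefore so do $b_{1j}$ and $b'_{1j}$. Hence
$$
 m_{j,e}\le\min\{\Pr(b_{1j}=e),\ \Pr(b'_{1j}=1-e)\}\le1/2.
$$
On $E$ all the $r$ replicates produce the same pair $(j,e)$. As the replicates are i.i.d., the conditional probability of $E$ is at most $\sum_{j,e}m_{j,e}^r\le2^{1-r}$.

(ii) Let $\lambda^a$ be the process obtained from $\lambda$ by advancing the $a$th series by one step. It is a stationary coding of $\lambda$, so it is stationary ergodic. Consequently, $\gap_l^a$ and $\ran_l^a$ both tend to $|\lambda(B_l)-\lambda^a(B_l)|$ a.s. By dominated convergence, the numerator and the denominator of $S'$ both tend to $\sum_ad(\lambda,\lambda^a)$. It remains to show that this sum is positive.

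If it is not, then $\lambda$ is invariant under advancing any one series by one step, and hence by any number of steps. Let $E_1,\dots,E_K$ be events determined by the respective series, and let $E_1^h$ be the event $E_1$ shifted by $h$ steps. Then
$$
 \lambda(E_1\cap\dots\cap E_K)=\E\Big[\mathbb I_{E_2\cap\dots\cap E_K}\,\frac1H\sum_{h=1}^H\mathbb I_{E_1^h}\Big]
$$
for every $H$. By the ergodic theorem the right-hand side tends to $\lambda(E_1)\lambda(E_2\cap\dots\cap E_K)$. Repeating this for the other series shows that they are mutually independent, contrary to $H_1$.

(iii) Taking all the series but the first two to be identically 0, we may assume $K=2$. Let $\Psi_n(\lambda)$ be the value of $\E\phi_n$ on $r$ independent samples from $\lambda$, and fix $\epsilon>0$. By Lemma~\ref{l:baire}, applied on $\K^2$, there are balls $W,W'$ and $n_0$ such that
\begin{equation}\label{eq:ind}
 \Psi_n(\rho_f\times\rho_g)\le\alpha+\epsilon\qquad\text{for all }f\in W,\ g\in W',\ n\ge n_0.
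\end{equation}
Choose $f_1,f_2\in W$ with different means, and $g_1,g_2\in W'$ with different means. Define
$$
 X_t:=f_{J_t}(T^t\omega),\qquad Y_t:=g_{J'_t}(T^t\omega'),
$$
where $\omega,\omega',J,J'$ are independent and $J,J'$ are alternating, as in Lemma~\ref{l:sw}(b). Let $\mu$ and $\mu'$ be the distributions of $X$ and $Y$. By that lemma and~\eqref{eq:ind}, $\Psi_n(\mu\times\mu')\le\alpha+\epsilon$ for every $n\ge n_0$.

We have $\mu\times\mu'=(\lambda_++\lambda_-)/2$, where $\lambda_+$ and $\lambda_-$ are the distributions of $(X,Y)$ given $J'=J$ and given $J'\ne J$. Each of them is a stationary coding of the product of the rotation on two points with the mixing shift $T\times T$. The product of an ergodic system and a mixing one is ergodic, so $\lambda_\pm$ are stationary ergodic. Under $\lambda_\pm$,
$$
 \operatorname{Cov}(X_1,Y_1)=\pm\tfrac14(\E f_1-\E f_2)(\E g_1-\E g_2)\ne0,
$$
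so both belong to $H_1$. For each of the two components, the probability that $r$ independent samples from $\mu\times\mu'$ all come from it is $2^{-r}$. Therefore
$$
 \alpha+\epsilon\ge2^{-r}\big(\Psi_n(\lambda_+)+\Psi_n(\lambda_-)\big)\qquad\text{for all }n\ge n_0.
$$
Letting $n\to\infty$ and then $\epsilon\to0$ finishes the proof.
\end{proof}

The assumption of stationarity in $H_0$, which was not needed for homogeneity, cannot be dropped here. Let both series equal the same alternating binary sequence with a random phase. With probability $2^{-r}$ all the recordings are $0101\dots$, which is also what two deterministic, and thus independent, series produce. A test that has level $\alpha<1$ for non-stationary series therefore has power at most $1-2^{-r}(1-\alpha)$ against this alternative.

\section{Conclusion}
We have determined how many replicates are needed to test homogeneity and independence of stationary ergodic processes at a given level. The known impossibility results are the case of a single replicate, in which the smallest level is 1. With balanced groups, each further recording roughly halves it. The optimal tests use no rates of convergence: like the clustering algorithm of \cite{Rclust}, they only compare empirical distances with each other.

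Three questions remain. For families that are not closed under merging, such as the alternative that $k\ge3$ groups are all different, Theorem~\ref{th:hom} identifies the threshold, but we have no closed formula for it. At the threshold itself our tests are randomized, and we do not know whether this can be avoided in general. Finally, the tests are optimal in their level, but not necessarily in their power for short samples. The critical value $11.5$ in Proposition~\ref{p:t}, against $2.78$ for Gaussian data, suggests that there is room for improvement, and finding the best critical values is a natural next step.

\end{document}
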